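\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LRA}{\Lambda_{\rm RA}}
\newcommand{\LR}{\Lambda_{\rm RMIA}}
\newcommand{\LH}{\Lambda_{\rm HOP}}
\newcommand{\LF}{\Lambda_{\rm HOP}^{+}}

\begin{document}

\title{Renewal Mutual Information Accumulation Gains at Most a Factor $e$ over Rate-Adaptive Repetition in Interference-Free Networks with Independent Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Molisch proved that renewal mutual information accumulation (RMIA) strictly enlarges the capacity region of an interference-free, block-fading ad-hoc network, compared with repeating packets at a fixed code rate. We determine how large the gain can be when the repeating nodes may re-segment their data and choose their code rates, still without instantaneous channel state information. If the links are independent and their rates have increasing failure rate, as in Rayleigh fading, the gain is at most $e$ for every topology, traffic matrix and packet length. This constant is best possible. It applies to every single-copy policy that uses ACK/NACK feedback and clears the partial information of a packet when the packet is forwarded. For independent Rayleigh links with mean SNR at least $\gamma$, the worst-case gain is $1+(\ln\ln\gamma+O(1))/\ln\gamma$ as $\gamma\to\infty$. For independent links with arbitrary finite-variance rates, the gain is at most $\kappa+4\sqrt{\kappa}+9$, where $\kappa$ is the largest gain of a single link, and the leading term is tight. Independence is needed: we construct networks of dependent Rayleigh links with degree $\Delta$ and gain $\Omega(\log\log\Delta)$, and we prove a matching upper bound. In each case, a distributed backpressure algorithm that stores no partial packets attains the corresponding fraction of the RMIA capacity region.
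\end{abstract}

\section{Introduction}
\label{sec:intro}

A node in a wireless multi-hop ad-hoc network often knows the statistics of its links but not their current states. Some of its transmissions therefore fail, and others reach several neighbors at once. The throughput of the network depends on how the routing algorithm treats these two outcomes.

Multiple receptions are exploited by opportunistic routing, e.g., ExOR \cite{ExOR}, which selects the next hop after the transmission. Building on the \emph{Backpressure} algorithm \cite{TE}, Neely and Urgaonkar \cite{NU} developed the \emph{Diversity Backpressure} (DIVBAR) algorithm for multiple packet streams (\emph{commodities}). It is throughput-optimum under the \emph{repetition} (REP) transmission scheme, in which a receiver discards whatever it fails to decode.

Failed receptions are exploited by \emph{mutual information accumulation} (MIA), in which a receiver combines several transmissions of a rateless code. Refs.~\cite{Draper,UN} study routing with MIA over static links, and Ref.~\cite{Yang} combines MIA with backpressure scheduling. For fading links with unknown states, Feng and Molisch \cite{FM} introduced \emph{renewal} MIA (RMIA), which clears the partial information of a packet as soon as some neighbor decodes it. They characterized the RMIA capacity region, achieved it with their DIVBAR-RMIA algorithm, and proved that it is strictly larger than the REP capacity region.

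This leaves open how much the accumulation is worth. With the code rate held fixed, the gain is unbounded even on one Rayleigh link, because a long packet is almost never decoded in one timeslot. However, the transmitter can avoid this loss by sending fewer bits per timeslot. Such \emph{rate adaptation} (RA) needs only the channel statistics that DIVBAR-RMIA already uses, and it is familiar in opportunistic routing \cite{NU,Laufer}. The value of storing partial packets should thus be measured against repetition with rate adaptation.

For a single link, this comparison is well understood. Accumulation approaches the ergodic capacity \cite{CT}, while repetition attains the largest product of rate and success probability \cite{WJ}. The ratio is at most $e$ if the link rate has increasing failure rate (IFR). This follows from a classical inequality of reliability theory \cite{BP}, which also relates revenue to welfare in auctions \cite{DRY}. Ref.~\cite{Sassioui} examines the interplay of hybrid ARQ and rate adaptation on one link, and Ref.~\cite{Khosravirad} optimizes variable-rate hybrid ARQ with opportunistic relays. We know of no corresponding bound for network capacity regions. The single-link argument does not give one, since many neighbors accumulate in parallel and the transmitter decides adaptively when to stop. Indeed, we show that a network can have an arbitrarily large gain although each of its links has gain at most $e$.

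This paper makes the following contributions, in the interference-free, single-copy model of Ref.~\cite{FM}:
\begin{itemize}
\item For independent IFR links, we prove that the RMIA capacity region lies within $e$ times the RA capacity region, and that $e$ is optimal. The bound remains true if the renewal rule of Ref.~\cite{FM} is replaced by any rule based on ACK/NACK signals that clears partial information at each hop. For Rayleigh fading we refine it as a function of the smallest mean SNR.
\item For independent links with arbitrary finite-variance rates, we show that the gain of a network is at most $\kappa+O(\sqrt\kappa)$, where $\kappa$ is the largest gain of its links. This holds even if all past channel states are fed back.
\item For dependent Rayleigh links, we show that the worst-case gain is $\Theta(\log\log\Delta)$, where $\Delta$ is the largest number of neighbors of a node.
\end{itemize}
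The upper bounds do not cover policies that carry partial information across hops, such as DIVBAR-MIA in Ref.~\cite{FM}.

Section~\ref{sec:model} gives the network model. Section~\ref{sec:regions} compares the capacity regions. Section~\ref{sec:algorithm} describes the rate-adaptive algorithm and its performance, Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendices.

\section{Network Model}
\label{sec:model}

Consider a strongly connected directed network with $N$ nodes. Node $n$ is heard by the set of neighbors ${\cal K}_n$, and $\Delta=\max_n|{\cal K}_n|$. Time is slotted, and transmissions do not interfere. In timeslot $\tau$, link $(n,k)$ carries $R_{nk}(\tau)\ge0$ bits of mutual information, with mean $\mu_{nk}>0$ and finite variance. The vectors $(R_{nk}(\tau))_{k\in{\cal K}_n}$ are independent over $n$ and $\tau$, and identically distributed over $\tau$. We say that the \emph{links are independent} if the entries of each vector are also independent, as in Ref.~\cite{FM}. Each node knows the distribution of its vector, but it never knows a realization before transmitting.

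Data destined for node $c$ belong to commodity $c$. They arrive in packets of $H_0$ bits, and the arrivals are bounded, i.i.d. across timeslots and independent of the channels. We measure the input rates $\lambda_n^{(c)}$, $n\ne c$, in bits per timeslot. Let $Y_n^{(c)}(t)$ be the number of bits with source $n$ that reach node $c$ in the first $t$ timeslots. A policy is \emph{rate stable} if $Y_n^{(c)}(t)/t\to\lambda_n^{(c)}$ with probability 1 for all $n\neq c$. The \emph{network capacity region} of a class of policies is the closure of the set of input rate matrices for which some policy in the class is rate stable.

\subsection{Routing with Hop-by-Hop Accumulation}

In each timeslot, a node transmits at most one packet. Its transmissions are grouped into \emph{epochs}. An epoch is devoted to one packet, and its timeslots need not be contiguous. A neighbor decodes the packet once the information that it has received \emph{during the epoch} reaches $H_0$. The policy may end an epoch at any time. The node then either keeps the packet or forwards it to one neighbor that has decoded it. All other copies and all partial information of the packet are cleared.

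Let $\LH$ be the capacity region of such policies when decisions may depend on past arrivals, on the past ACK/NACK signals of all links, and on independent randomness. Let $\LF$ be the region when they may also depend on all past link rates. RMIA is the special case in which every epoch ends at the first decoding, so
\begin{equation}
\LR\subseteq\LH\subseteq\LF .
\end{equation}

\subsection{Routing with Rate-Adaptive Repetition}

Under the RA transmission scheme, queues hold divisible data, which are reassembled at the destination. In each timeslot, node $n$ chooses a commodity and a rate $r>0$, and transmits $r$ bits, padded with null bits if necessary. Neighbor $k$ decodes them if $R_{nk}(\tau)\ge r$ and stores nothing otherwise. After the ACK/NACK signals, node $n$ keeps the bits or forwards them to one successful receiver. Header and control overheads are ignored in all schemes.

Denote the capacity region with RA by $\LRA$. The \emph{gain} of a region $\Lambda$ is the smallest $\Gamma$ such that $\Lambda\subseteq\Gamma\LRA$.

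\subsection{Link Gains and IFR Links}

The throughput of link $(n,k)$ with RA, and its \emph{link gain}, are
\begin{equation}
\rho_{nk}=\max_{r>0}\,r\Pr\{R_{nk}\ge r\},\qquad \kappa_{nk}=\mu_{nk}/\rho_{nk}\ge1 .
\end{equation}
We call a link with rate $R$ an \emph{IFR link} if $L(r)=-\ln\Pr\{R\ge r\}$ is finite, strictly increasing and convex on $[0,\infty)$. In that case $L(R)$ is a unit exponential variable, and Jensen's inequality gives $L(\E R)\le1$. Hence
\begin{equation}
\kappa_{nk}\le e\quad\text{for every IFR link.}
\label{eq:linke}
\end{equation}
A \emph{Rayleigh link} with mean SNR $\gamma$ has $R=\log_2(1+\gamma\xi)$, where $\xi$ is a unit exponential variable. It is IFR, with $L(r)=(2^r-1)/\gamma$. More generally, $\log_2(1+{\rm SNR})$ is IFR whenever the SNR has a positive log-concave density on $(0,\infty)$. This includes Rician fading and Nakagami-$m$ fading with $m\ge1$.

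\section{Network Capacity Regions with Accumulation and with Rate Adaptation}
\label{sec:regions}

In this section, we first describe $\LRA$ by backpressure metrics and reduce the comparison of regions to a single epoch. We then state the main results.

\subsection{The network capacity region with RA}

For nonnegative weights $w=(w_k)_{k\in{\cal K}_n}$, define
\begin{equation}
M_n(w)=\max_{r>0}\ r\,\E\Big\{\max_{k\in{\cal K}_n}w_k\one\{R_{nk}\ge r\}\Big\}.
\label{eq:M}
\end{equation}
The maximum exists because the expression is upper semicontinuous in $r$ and vanishes as $r\to0$ and as $r\to\infty$. A \emph{potential} is a nonnegative matrix $q=(q_n^{(c)})$ with $q_c^{(c)}=0$. With $x^+=\max\{x,0\}$, put
\begin{equation}
\Xi_n(q)=\max_c M_n\Big(\big((q_n^{(c)}-q_k^{(c)})^+\big)_{k\in{\cal K}_n}\Big).
\end{equation}
The following is a variable-rate form of the capacity theorem of Ref.~\cite{NU}. Its standard proof is included in Appendix~\ref{app:RA}.

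\begin{thm}
\label{thm:RA}
The region $\LRA$ consists of the nonnegative matrices $(\lambda_n^{(c)})$ such that
\begin{equation}
\sum_{n\ne c}\lambda_n^{(c)}q_n^{(c)}\le\sum_n\Xi_n(q)\quad\text{for every potential }q.
\label{eq:dual}
\end{equation}
\end{thm}

Now consider one epoch of node $n$, and omit the index $n$. Let $R_k(j)$ be the rate to neighbor $k$ in the $j$th timeslot of the epoch, and let
\[
T_k=\min\{j:R_k(1)+\cdots+R_k(j)\ge H_0\}.
\]
A \emph{stopping rule} is a bounded random integer $T\ge0$ such that each event $\{T\ge j\}$ is determined by the rates in timeslots $1,\dots,j-1$ and by randomness independent of all the $R_k(\cdot)$. It is an \emph{ACK rule} if this event depends on those rates only through the signals $\one\{T_k\le i\}$, $i<j$. The backpressure metric of the epoch is
\begin{equation}
Z=\max\{w_k:T_k\le T\},
\end{equation}
where $Z=0$ if no neighbor has decoded.

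\begin{lemma}
\label{lem:epoch}
Suppose that
\begin{equation}
H_0\,\E Z\le\Gamma\,M_n(w)\,\E T
\label{eq:epoch}
\end{equation}
for all nodes $n$, all weights $w$ and all ACK rules $T$. Then $\LH\subseteq\Gamma\LRA$. If (\ref{eq:epoch}) holds for all stopping rules, then $\LF\subseteq\Gamma\LRA$.
\end{lemma}
\begin{proof}
Fix a rate stable policy, a potential $q$ and a horizon $t$. Attach to the $i$th epoch of commodity $c$ at node $n$ its own i.i.d. sequence of rate vectors, and use the $j$th vector in the $j$th timeslot of that epoch. This does not change the distribution of the system, because the channels are i.i.d. and no transmission decision sees the current timeslot.

Let $T_{n,c,i}$ be the number of timeslots given to this epoch before time $t$. The arrivals, the randomization and the sequences of all other epochs are independent of its sequence. Hence $T_{n,c,i}$ is a stopping rule, and it is an ACK rule if the policy uses only ACK/NACK feedback. Let $Z_{n,c,i}$ be its metric for the weights $(q_n^{(c)}-q_k^{(c)})^+$.

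Along the route of a packet delivered from $n$ to $c$, these weights sum to at least $q_n^{(c)}$. Each forwarding ends a different epoch, and $\sum_{c,i}T_{n,c,i}\le t$. Therefore
\[
\sum_{n\ne c}q_n^{(c)}\E Y_n^{(c)}(t)\le H_0\sum_{n,c,i}\E Z_{n,c,i}\le\Gamma t\sum_n\Xi_n(q).
\]
Dividing by $t$ and using Fatou's lemma, we see that $(\lambda_n^{(c)}/\Gamma)$ satisfies (\ref{eq:dual}).
\end{proof}

Inequality (\ref{eq:epoch}) is a lower bound on the time that an accumulating node must spend to earn a given backpressure metric. All our upper bounds on the gain are proven in this form.

\subsection{Network capacity region: accumulation versus RA with independent IFR links}

For a Rayleigh link with mean SNR $\gamma$, write
\begin{equation}
\rho(\gamma)=\max_{r>0}\,re^{-(2^r-1)/\gamma},\qquad
\kappa(\gamma)=\frac{\E\log_2(1+\gamma\xi)}{\rho(\gamma)},\qquad
G(\gamma)=\frac{\log_2(1+\gamma)}{\rho(\gamma)} .
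\label{eq:rayleigh}
\end{equation}

\begin{thm}
\label{thm:e}
Let the links be independent.
\begin{enumerate}
\item[(a)] If all links are IFR, then $\LR\subseteq\LH\subseteq e\LRA$ for every $H_0$.
\item[(b)] If all links are Rayleigh with mean SNR at least $\gamma$, then $\LH\subseteq G(\gamma)\LRA$ for every $H_0$.
\item[(c)] On a single Rayleigh link with mean SNR $\gamma$, the gain of $\LR$ is at least $\kappa(\gamma)-o(1)$ as $H_0\to\infty$. Moreover, $\kappa(\gamma)\ge e(1-\gamma)$, so the constant in (a) is optimal. As $\gamma\to\infty$, both $\kappa(\gamma)$ and $G(\gamma)$ equal
\begin{equation}
1+\frac{\ln\ln\gamma+O(1)}{\ln\gamma}.
\label{eq:highsnr}
\end{equation}
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:e}. The idea for part (a) is that a repeating node can simulate an epoch and, if the simulated epoch lasts $T$ timeslots, transmit at rate $H_0/T$. We show that every set of neighbors then contains a successful receiver with at least $1/e$ times the probability that it does in the epoch. Two facts are needed. First, a set of independent IFR links decodes no faster than one exponential link with a suitable moving threshold. Second, a supermartingale controls the time at which this threshold is crossed. In particular, the proof of part (a) uses only the rates $H_0,H_0/2,H_0/3,\dots$.

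\subsection{Network capacity region: accumulation versus RA with general independent links}

For general distributions, a network can gain more than any of its links. Let $H_0=1$, and let a source reach the destination through two relays whose outgoing links have constant rate 1. Suppose that the link to the first relay has constant rate $1/2$, and the link to the second has rate 0 or 1 with equal probability. Every link gain equals 1. However, the source forwards $2/3$ bits per timeslot with RMIA and at most $1/2$ with RA. The next theorem shows that such an excess is of lower order.

\begin{thm}
\label{thm:general}
Let the links be independent, and let $\kappa=\max_{n,k}\kappa_{nk}$. Then, for every $H_0$,
\begin{equation}
\LF\subseteq\big(\kappa+4\sqrt\kappa+9\big)\LRA .
\end{equation}
Conversely, on a single link with link gain $\kappa$, the gain of $\LR$ is at least $\kappa-o(1)$ as $H_0\to\infty$.
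\end{thm}

The proof is given in Appendix~\ref{app:general}. By (\ref{eq:linke}), the theorem also shows that feeding back all past channel states cannot raise the gain above 19 when the links are independent and IFR.

\subsection{Network capacity region: accumulation versus RA with dependent links}

Without independence, the link gains no longer control the gain of the network.

\begin{thm}
\label{thm:dependent}
Allow arbitrary dependence among the links leaving each node.
\begin{enumerate}
\item[(a)] For every sufficiently large $\Delta$, there are a packet length and a network of $\Delta+2$ nodes with degree $\Delta$, all of whose links are Rayleigh, in which the gain of $\LR$ is at least $\frac1{40}\ln\ln\Delta$. One commodity suffices.
\item[(b)] If all links are IFR, then $\LF\subseteq\big(13+4\ln(1+\ln\Delta)\big)\LRA$ for every $H_0$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:dependent}. In the example, all SNRs of the source lie below a common random ceiling. The ceiling varies over many scales, so no code rate suits it. With enough relays, however, some relay stays close to the ceiling throughout an epoch. Only the marginal distributions are Rayleigh here; we make no claim that jointly Gaussian channel coefficients can produce this gain.

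\section{Diversity Backpressure Routing with Rate Adaptation and Its Performance}
\label{sec:algorithm}

The region $\LRA$ is achieved by DIVBAR \cite{NU} with the rate included in the maximization. We call this version DIVBAR-RA. Let $Q_n^{(c)}(\tau)$ be the backlog in bits, with $Q_c^{(c)}(\tau)=0$. In timeslot $\tau$, node $n$ takes the following steps:
\begin{enumerate}
\item It computes $W_{nk}^{(c)}=(Q_n^{(c)}(\tau)-Q_k^{(c)}(\tau))^+$ for all commodities $c$ and all $k\in{\cal K}_n$.
\item It chooses $c$ and $r$ to maximize $r\,\E\{\max_kW_{nk}^{(c)}\one\{R_{nk}\ge r\}\}$, and transmits $r$ bits of commodity $c$.
\item It forwards these bits to the successful receiver with the largest positive $W_{nk}^{(c)}$, and keeps them if there is none.
\end{enumerate}
The algorithm uses only local statistics and the backlogs of the neighbors. It needs neither epochs nor partial packet queues.

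\begin{corollary}
\label{cor:alg}
Let the links be independent and IFR, and let $(\lambda_n^{(c)}+\varepsilon)\in\LH$ for some $\varepsilon>0$. With input rates $(\lambda_n^{(c)}/e)$, DIVBAR-RA satisfies
\begin{equation}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n,c}\E Q_n^{(c)}(\tau)\le\frac{eB}{2\varepsilon},
\end{equation}
where $B$ depends only on $N$, the bound on the arrivals and the second moments of the link rates. Under the assumptions of Theorem~\ref{thm:e}(b), \ref{thm:general} or \ref{thm:dependent}(b), the same holds with $e$ replaced by the factor in that theorem.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:e}(a), $(\lambda_n^{(c)}/e+\varepsilon/e)\in\LRA$. Apply (\ref{eq:backlog}) in Appendix~\ref{app:RA}. The other cases are identical.
\end{proof}

\section{Numerical Values}
\label{sec:numerical}

Take the supremum of the gain of $\LR$, or of $\LH$, over all packet lengths and all networks of independent Rayleigh links with mean SNR at least $\gamma$. By Theorem~\ref{thm:e}, it lies between $\kappa(\gamma)$ and $G(\gamma)$. The table evaluates (\ref{eq:rayleigh}) to two decimals.
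\begin{center}
\begin{tabular}{l|ccccc}
$\gamma$ (dB) & $-10$ & $0$ & $10$ & $20$ & $30$\\ \hline
Approached on one link, $\kappa(\gamma)$ & 2.61 & 2.26 & 1.85 & 1.60 & 1.46\\
Bound for all networks, $G(\gamma)$ & 2.72 & 2.62 & 2.20 & 1.81 & 1.59
\end{tabular}
\end{center}
The ratio of the two rows is the ratio of the unfaded capacity to the ergodic capacity of one link. It does not depend on the size of the network.

\section{Conclusions}
\label{sec:conclusions}

We have bounded what hop-by-hop accumulation can gain over repetition with rate adaptation in interference-free networks. With independent IFR links and ACK/NACK feedback, the worst-case gain is exactly $e$, so no better renewal rule can exceed this factor. With general independent links, the worst case is a single link to first order. With dependent Rayleigh links, the worst-case gain is $\Theta(\log\log\Delta)$. We have not determined whether the constant $e$ survives the feedback of past channel states, or whether $G(\gamma)$ can be replaced by $\kappa(\gamma)$ at every SNR.

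\appendices

\section{Proof of Theorem \ref{thm:RA}}
\label{app:RA}

\subsection{Necessity}
Fix a potential $q$, and give weight $(q_n^{(c)}-q_k^{(c)})^+$ to each bit of commodity $c$ forwarded over $(n,k)$. Node $n$ chooses its commodity and rate without seeing the channel, so the expected weight that it forwards in a timeslot is at most $\Xi_n(q)$. A bit delivered from $n$ to $c$ collects weight at least $q_n^{(c)}$. Thus $\sum_{n\neq c}q_n^{(c)}\E Y_n^{(c)}(t)\le t\sum_n\Xi_n(q)$, and Fatou's lemma gives (\ref{eq:dual}).

\subsection{Sufficiency}
Suppose that $(\lambda_n^{(c)}+\varepsilon)$ satisfies (\ref{eq:dual}), and run DIVBAR-RA from empty queues. Let $b_{nk}^{(c)}\le R_{nk}$ be the number of bits forwarded in timeslot $\tau$, null bits included, and let $a_n^{(c)}$ be the number of arriving bits. For $n\ne c$,
\[
Q_n^{(c)}(\tau+1)\le\Big(Q_n^{(c)}(\tau)-\sum_kb_{nk}^{(c)}\Big)^++\sum_kb_{kn}^{(c)}+a_n^{(c)} .
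\]
Square this inequality and sum over $n\ne c$. The terms that do not involve the backlogs have expectation at most a constant $B$ of the kind stated in Corollary~\ref{cor:alg}. Under DIVBAR-RA, the conditional expectation of $\sum_{c,k}b_{nk}^{(c)}(Q_n^{(c)}-Q_k^{(c)})$ given ${\bf Q}(\tau)$ equals $\Xi_n({\bf Q}(\tau))$. Hence (\ref{eq:dual}) with $q={\bf Q}(\tau)$ yields
\[
\E\big\{\|{\bf Q}(\tau+1)\|_2^2-\|{\bf Q}(\tau)\|_2^2\,\big|\,{\bf Q}(\tau)\big\}\le B-2\varepsilon\sum_{n,c}Q_n^{(c)}(\tau).
\]
Taking expectations and summing over $\tau$ gives
\begin{equation}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n,c}\E Q_n^{(c)}(\tau)\le\frac{B}{2\varepsilon}.
\label{eq:backlog}
\end{equation}
With bounded arrivals, a finite mean time average backlog implies rate stability \cite[Ch.~2]{Neely}.

Finally, let $\rho_{\min}=\min_{n,k}\rho_{nk}>0$. Summing along a simple path from $n$ to $c$ shows that $\rho_{\min}q_n^{(c)}\le\sum_i\Xi_i(q)$. The convex set defined by (\ref{eq:dual}) therefore contains the matrix with all entries $\rho_{\min}/N^2$. Consequently, the matrices that have some slack $\varepsilon>0$ are dense in it.

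\section{Proof of Theorem \ref{thm:e}}
\label{app:e}

The following notation is used in all remaining appendices. Fix a node and weights $w$, and write $M=M_n(w)$. For a set $A$ of neighbors, let
\[
T_A=\min_{k\in A}T_k,\qquad u_A(r)=\Pr\Big\{\max_{k\in A}R_k\ge r\Big\}.
\]
Let $A(x)=\{k:w_k>x\}$. Integrals over $x$ run over $0\le x<\max_kw_k$, where $A(x)$ is nonempty. By the definitions of $Z$ and $M$,
\begin{equation}
\E Z=\int\Pr\{T_{A(x)}\le T\}\,dx,\qquad \int u_{A(x)}(r)\,dx\le\frac Mr\quad(r>0).
\label{eq:layers}
\end{equation}

\subsection{Replacing a set of links by one link}

In this appendix the links are independent and IFR. Let $L_k(r)=-\ln\Pr\{R_k\ge r\}$ and $L_A(r)=-\ln u_A(r)$. Then $L_A(r)=h\big((L_k(r))_{k\in A}\big)$, where
\[
h({\bf a})=-\ln\Big(1-\prod_k(1-e^{-a_k})\Big).
\]
The function $h$ is increasing in each argument, and $h({\bf a})\le\min_ka_k$. The next lemma is the parallel-system case of an inequality of Birnbaum, Esary and Marshall \cite{BEM}.

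\begin{lemma}
\label{lem:BEM}
For $0<\beta\le1$, we have $h(\beta{\bf a})\le\beta h({\bf a})$. Consequently, $L_A(\beta r)\le\beta L_A(r)$.
\end{lemma}
\begin{proof}
For two arguments, put $y=e^{-a_1}$ and $z=e^{-a_2}$. Both numbers lie between $yz$ and $y+z-yz$, and the two pairs have the same sum. Concavity gives $y^\beta+z^\beta\ge(yz)^\beta+(y+z-yz)^\beta$, which is the claim. The general case follows by induction from $h(a_1,\dots,a_i)=h(h(a_1,\dots,a_{i-1}),a_i)$. The last statement follows because $L_k(\beta r)\le\beta L_k(r)$ by convexity.
\end{proof}

Let $\xi_1,\xi_2,\dots$ be independent unit exponential variables. Let $\bar\xi_j$ be the average of the first $j$, and put $P_j(a)=\Pr\{\bar\xi_j\ge a\}$.

\begin{lemma}
\label{lem:tensor}
For every nonempty $A$ and every $j\ge1$, we have $\Pr\{T_A\le j\}\le P_j\big(L_A(H_0/j)\big)$.
\end{lemma}
\begin{proof}
Put $a_k=L_k(H_0/j)$. If $T_k\le j$, then the average of $R_k(1),\dots,R_k(j)$ is at least $H_0/j$. By Jensen's inequality, the average of the unit exponential variables $L_k(R_k(1)),\dots,L_k(R_k(j))$ is then at least $a_k$. Hence
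\begin{equation}
\Pr\{T_k>j\}\ge1-P_j(a_k).
\label{eq:onelink}
\end{equation}

To combine the links, let $v(a)=-\ln(1-e^{-a})$. This is a decreasing bijection of $(0,\infty)$, and $v(h({\bf a}))=\sum_kv(a_k)$. Put $V=v(\bar\xi_j)$, so that $1-P_j(a)=\Pr\{V>v(a)\}$. The density of $\bar\xi_j$ is proportional to $a^{j-1}e^{-ja}$, and $da/dv=-(e^a-1)=-e^{a-v}$. The density of $V$ is therefore proportional to $e^{-v}(ae^{-a})^{j-1}$, where $a$ is regarded as a function of $v$. Moreover,
\[
\frac{d}{dv}\ln(ae^{-a})=(e^a-1)\Big(1-\frac1a\Big)=-1+\sum_{i\ge1}\Big(\frac1{i!}-\frac1{(i+1)!}\Big)a^i .
\]
This expression increases in $a$ and thus decreases in $v$. So $V$ has a log-concave density, and hence a log-concave survival function. That function equals 1 at zero, so it is submultiplicative. Using independence and (\ref{eq:onelink}), we get
\[
\Pr\{T_A>j\}\ge\prod_{k\in A}\Pr\{V>v(a_k)\}\ge\Pr\Big\{V>\sum_{k\in A}v(a_k)\Big\}=1-P_j(h({\bf a})). \qedhere
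\]
\end{proof}

\subsection{Crossing a moving threshold}

The supermartingale in the next proof is of the type used to analyze false discovery rates \cite{STS,BC}. We write $y\wedge z=\min\{y,z\}$.

\begin{lemma}
\label{lem:crossing}
Let $a_1,a_2,\dots$ be positive numbers such that $b_j=ja_j$ is nonincreasing. Let $X$ be a positive random integer with $\Pr\{X\le j\}\le P_j(a_j)$ for all $j$. Then, for every integer $t\ge1$ and every $s\in[0,1]$,
\begin{equation}
\Pr\{X\le t\}\le\E\,e^{s(1-a_{X\wedge t})}.
\label{eq:crossing}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ be a Poisson counting process of unit rate. The events $\{\Pi(b_j)\le j-1\}$ increase with $j$ and have probabilities $P_j(a_j)$. Let $X^*$ be the first $j$ for which this event occurs. Then $X$ is stochastically at least as large as $X^*$. Since $a_j$ decreases, replacing $X$ by $X^*$ can only increase the left side of (\ref{eq:crossing}) and decrease its right side. We may thus take $X=X^*$. Put $\theta=X\wedge t$ and $p=\Pr\{X\le t\}=P_t(a_t)$.

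\emph{Case $a_t\le1$.} Define
\[
S_j=\frac{b_j}{\Pi(b_j)+1}.
\]
Condition on $\Pi(b_1),\dots,\Pi(b_j)$, with $\Pi(b_j)=m$. Then $\Pi(b_{j+1})$ is binomial with parameters $m$ and $\beta=b_{j+1}/b_j$. The conditional expectation of $S_{j+1}$ is therefore
\[
b_{j+1}\frac{1-(1-\beta)^{m+1}}{(m+1)\beta}\le S_j .
\]
So $(S_j)$ is a nonnegative supermartingale, and $\theta$ is a bounded stopping time for the same filtration. It follows that $\E S_\theta\le\E S_1=1-e^{-b_1}\le1$.

On $\{X\le t\}$ we have $\Pi(b_\theta)+1\le\theta$, and hence $a_\theta\le S_\theta$. On $\{X>t\}$ we have $a_\theta=a_t\le1$. Thus $\E a_\theta\le2-p$, and
\[
\E\,e^{s(1-a_\theta)}\ge1+s(1-\E a_\theta)\ge1-s(1-p)\ge p .
\]

\emph{Case $a_t>1$.} For $a\ge1$, the density of $\bar\xi_t$ has logarithmic derivative $(t-1)/a-t\le-1$. Hence $p\le e^{1-a_t}P_t(1)$. The median of a gamma distribution is below its mean \cite{CR}, so $P_t(1)\le1/2$. Therefore $p\le e^{1-a_t}/2\le1/2$, and the event $\{X>t\}$ alone gives
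\[
\E\,e^{s(1-a_\theta)}\ge(1-p)e^{1-a_t}\ge p . \qedhere
\]
\end{proof}

\subsection{Proof of parts (a) and (b)}

Let $0<\alpha\le1$. Let $\psi$ be increasing, concave and differentiable on $[0,\infty)$, with $0\le\psi(a)\le a$. Suppose that
\begin{equation}
L_k(\alpha r)\le\psi(L_k(r))\quad\text{for all }k\text{ and all }r>0.
\label{eq:psi}
\end{equation}
We prove (\ref{eq:epoch}) for ACK rules with $\Gamma=e^{\psi(1)}/\alpha$.

Fix a nonempty set $A$. We first extend (\ref{eq:psi}) to $L_A$. Put $a=L_A(r)$ and $\beta=\psi(a)/a\le1$. Since $L_k(r)\ge a$ for $k\in A$, concavity gives $\psi(L_k(r))\le\beta L_k(r)$. By Lemma~\ref{lem:BEM}, $L_A(\alpha r)\le\beta a=\psi(L_A(r))$.

Now put $a_j=L_A(H_0/j)$ and $g(j)=u_A(\alpha H_0/j)$ for $j\ge1$, and $g(0)=0$. The function $g$ is nondecreasing. The slope $s=\psi'(1)$ lies in $[0,1]$, and $\psi(a)\le\psi(1)+s(a-1)$ for all $a$. Hence
\[
g(j)\ge e^{-\psi(a_j)}\ge e^{-\psi(1)}e^{s(1-a_j)}\qquad(j\ge1).
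\]
By Lemma~\ref{lem:BEM}, $ja_j$ is nonincreasing. By Lemma~\ref{lem:tensor}, we can then apply Lemma~\ref{lem:crossing} to $X=T_A$. This gives
\begin{equation}
\Pr\{T_A\le t\}\le e^{\psi(1)}\,\E g(T_A\wedge t)\qquad\text{for all integers }t\ge0.
\label{eq:fixedt}
\end{equation}

Let $T$ be an ACK rule. Let $\sigma$ be the value that this rule returns when every signal from $A$ is replaced by a NACK. Since the links are independent, $\sigma$ is independent of $T_A$. The true and the modified signals agree before timeslot $T_A$, so $T\wedge T_A=\sigma\wedge T_A$. Conditioning on $\sigma$ and using (\ref{eq:fixedt}), we obtain
\[
\Pr\{T_A\le T\}=\Pr\{T_A\le\sigma\}\le e^{\psi(1)}\,\E g(T_A\wedge\sigma)\le e^{\psi(1)}\,\E g(T).
\]
Take $A=A(x)$ and integrate over $x$. By (\ref{eq:layers}),
\[
\E Z\le e^{\psi(1)}\sum_{j\ge1}\Pr\{T=j\}\int u_{A(x)}(\alpha H_0/j)\,dx\le\frac{e^{\psi(1)}}{\alpha H_0}\,M\,\E T .
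\]
Lemma~\ref{lem:epoch} now gives $\LH\subseteq(e^{\psi(1)}/\alpha)\LRA$.

Part (a) is the case $\alpha=1$, $\psi(a)=a$. For part (b), let link $k$ have mean SNR $\gamma_k\ge\gamma$, and put $a=L_k(r)$. Since $((1+z)^\alpha-1)/z$ is nonincreasing in $z>0$,
\[
L_k(\alpha r)=\frac{(1+\gamma_ka)^\alpha-1}{\gamma_k}\le\frac{(1+\gamma a)^\alpha-1}{\gamma}=:\psi(a).
\]
The maximizer $r^*$ in the definition of $\rho(\gamma)$ satisfies $ye^y=\gamma$, where $y=r^*\ln2$. Since $e^y-1\le ye^y$, we have $r^*\le\log_2(1+\gamma)$. We may thus choose $\alpha=r^*/\log_2(1+\gamma)$, which gives $e^{\psi(1)}/\alpha=G(\gamma)$.

\subsection{Proof of part (c)}
\label{app:single}

Consider one link with mean rate $\mu$ and RA throughput $\rho$, together with an identical, unused return link. RMIA supports every input rate below $H_0/\E T_k$. By the elementary renewal theorem, this quantity tends to $\mu$ as $H_0\to\infty$. RA supports no rate above $\rho$. The gain is therefore at least $\mu/\rho-o(1)$, for any link distribution.

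For a Rayleigh link, $2^r-1\ge r\ln2$ gives $\rho(\gamma)\le\gamma/(e\ln2)$. Also, $\ln(1+z)\ge z-z^2/2$ gives $\E\ln(1+\gamma\xi)\ge\gamma-\gamma^2$. Hence $\kappa(\gamma)\ge e(1-\gamma)$.

As $\gamma\to\infty$, the solution of $ye^y=\gamma$ is $y=\ln\gamma-\ln\ln\gamma+o(1)$. Since $0\le(e^y-1)/\gamma\le1/y$, we have $y-1\le\rho(\gamma)\ln2\le y$. Furthermore,
\[
\ln\gamma+\E\ln\xi\le\E\ln(1+\gamma\xi)\le\ln(1+\gamma),
\]
and both ends equal $\ln\gamma+O(1)$. This proves (\ref{eq:highsnr}).

\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

The statement on a single link was proven in Appendix~\ref{app:single}. For the upper bound, choose the unit of information so that $H_0=1$, and let $T$ be any stopping rule. Since $M\ge w_k\rho_k$,
\begin{equation}
w_k\mu_k\le\kappa M\quad\text{for all }k.
\label{eq:wmu}
\end{equation}
We bound the information of the decoding neighbor by three terms: a level that RA reaches with probability at least $1/2$, the mean rate, and a centered remainder.

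\subsection{Bounding the level and the remainder}

Let $r_x=\sup\{r\ge0:u_{A(x)}(r)\ge1/2\}$. The function $u_{A(x)}$ is left-continuous, so $r_x\ge r$ implies $u_{A(x)}(r)\ge1/2$. By (\ref{eq:layers}),
\begin{equation}
\int\one\{r_x\ge r\}\,dx\le\frac{2M}{r}\qquad(r>0).
\label{eq:median}
\end{equation}
For $r>r_x$ we have $u_{A(x)}(r)<1/2$, and independence gives
\begin{equation}
\sum_{k\in A(x)}\Pr\{R_k\ge r\}\le-\ln\big(1-u_{A(x)}(r)\big)\le(2\ln2)\,u_{A(x)}(r).
\label{eq:union}
\end{equation}
Define
\[
U_{k,x}(j)=\big((R_k(j)\wedge1)-r_x\big)^+,\qquad D_{k,x}=\sum_{j=1}^T\big(U_{k,x}(j)-\E U_{k,x}(j)\big).
\]
Because $T$ is a bounded stopping rule, Wald's second identity applies:
\[
\E D_{k,x}^2={\rm Var}\big(U_{k,x}(1)\big)\,\E T\le\E T\int_0^12r\,\one\{r>r_x\}\Pr\{R_k\ge r\}\,dr .
\]
Sum over $k\in A(x)$ and integrate over $x$. By (\ref{eq:union}) and (\ref{eq:layers}),
\begin{equation}
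\E\int\sum_{k\in A(x)}D_{k,x}^2\,dx\le(4\ln2)\,M\,\E T .
\label{eq:variance}
\end{equation}

\subsection{Bounding the metric of the epoch}

Suppose that $Z>0$, and let $k^*$ be a neighbor with $T_{k^*}\le T$ and $w_{k^*}=Z$. For $x<Z$ we have $k^*\in A(x)$ and
\[
1\le\sum_{j=1}^T\big(R_{k^*}(j)\wedge1\big)\le Tr_x+T\mu_{k^*}+D_{k^*,x}.
\]
It follows that $1\le(Tr_x\wedge1)+T\mu_{k^*}+|D_{k^*,x}|$. For $0<\delta<1/2$, use
\[
Tr_x\wedge1\le\delta+\int_\delta^1\one\{r_x\ge y/T\}\,dy,\qquad |D_{k^*,x}|\le\delta+\frac1{4\delta}\sum_{k\in A(x)}D_{k,x}^2 .
\]
Integrating over $0\le x<Z$ and applying (\ref{eq:wmu}) and (\ref{eq:median}) gives
\[
(1-2\delta)Z\le\kappa MT+2MT\ln\frac1\delta+\frac1{4\delta}\int\sum_{k\in A(x)}D_{k,x}^2\,dx .
\]
This inequality also holds when $Z=0$. By (\ref{eq:variance}), we obtain (\ref{eq:epoch}) with
\[
\Gamma=\frac{\kappa+2\ln(1/\delta)+(\ln2)/\delta}{1-2\delta}.
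\]
Put $s=\sqrt\kappa\ge1$ and $1/\delta=2(1+s)$. Then $\ln(1/\delta)\le(1+s)\ln2$. Since $4\ln2<3$,
\[
\Gamma\le\Big(1+\frac1s\Big)(s^2+3s+3)\le\kappa+4\sqrt\kappa+9 .
\]
Lemma~\ref{lem:epoch} completes the proof.

\section{Proof of Theorem \ref{thm:dependent}}
\label{app:dependent}

\subsection{The network for part (a)}

Let $m=\lfloor\sqrt{\ln\Delta}\rfloor\ge2$ and $H_0=\frac12\ln m$. The neighbors of the source are $\Delta$ relays. Each relay has one Rayleigh link to the destination, strong enough to carry $H_0$ bits in one timeslot with probability at least $1/2$. An unused Rayleigh link from the destination to the source makes the network strongly connected.

Let $J\in\{1,\dots,m\}$ satisfy $\Pr\{J\ge i\}=1/i$ for $1\le i\le m$. Let $\xi$ be an independent unit exponential variable, and put
\[
C=\max\{\lfloor\xi\rfloor,J\}.
\]
In each timeslot, draw a fresh pair $(J,C)$. Given this pair, draw $X_1,\dots,X_\Delta$ independently from the conditional distribution of $\xi$ given $C$. The rate from the source to relay $k$ is $\log_2(1+X_k/m)$.

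Each $X_k$ is a unit exponential variable, so each link of the source is Rayleigh with mean SNR $1/m$. Also, $X_k<C+1$ with probability 1. For every $i\ge1$,
\begin{equation}
\Pr\{X_k\ge i\mid C=i\}\ge\Pr\{\lfloor\xi\rfloor=i,\ J=1\}=\tfrac12(1-e^{-1})e^{-i}\ge e^{-3i}.
\label{eq:lucky}
\end{equation}

\subsection{Throughput of the network with RA and with RMIA}

With RA, the rate $\log_2(1+y/m)$ is decoded by some relay only if $C>y-1$. For $y\le2$ we have $y\Pr\{C>y-1\}\le2$. For $y>2$,
\[
y\Pr\{C>y-1\}\le\frac{y}{y-1}+ye^{1-y}\le3 .
\]
Since $\log_2(1+y/m)\le y/(m\ln2)$, RA supports no input rate above $3/(m\ln2)$.

With RMIA, consider a block of $m$ timeslots, over which the following sums are taken. We make three observations.
\begin{itemize}
\item We have $\E J\ge\ln m$ and $\E J^2\le2m$. By Chebyshev's inequality, $\Pr\{\frac1m\sum J<H_0\}\le8/(\ln m)^2$.
\item We have $\E C\le2+\ln m$. By Markov's inequality, $\Pr\{\sum C>m^2/4\}\le4(2+\ln m)/m$.
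\item Condition on the pairs $(J,C)$ of the block, with $\sum C\le m^2/4$. By (\ref{eq:lucky}), each relay independently has $X_k\ge C$ in all $m$ timeslots with probability at least $e^{-3m^2/4}$. Since $\Delta\ge e^{m^2}$, the probability that no relay does so is at most $\exp(-e^{m^2/4})$.
\end{itemize}
A relay with $X_k\ge C$ throughout the block receives at least $\sum\log_2(1+J/m)\ge\frac1m\sum J$ bits, because $\log_2(1+z)\ge z$ on $[0,1]$. For large $m$, each block therefore suffices by itself for some relay to decode, with probability at least $1/2$. The blocks are independent, so the mean epoch length of the source is at most $2m$.

Let every node forward its packet at the first decoding. The source is then a single-server queue with mean service time at most $2m$, and each relay is one with mean service time at most 2. Hence the network is rate stable at every input rate below $H_0/(2m)=(\ln m)/(4m)$. The gain is at least $\frac{\ln2}{12}\ln m$, which exceeds $\frac1{40}\ln\ln\Delta$ for large $\Delta$.

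\subsection{Proof of part (b)}

Again let $H_0=1$, and let $T$ be any stopping rule. Put $\ell=1+\ln\Delta$. By (\ref{eq:linke}), $w_k\mu_k\le eM$ for all $k$.

We first recall a standard tail bound \cite{BP}. The convex function $L_k$ is superadditive. Hence $f(r)=\E(R_k-r)^+$ satisfies $f(r)\le\mu_k\Pr\{R_k\ge r\}=-\mu_kf'(r)$, and so $f(r)\le\mu_ke^{-r/\mu_k}$. It follows that
\begin{equation}
\sum_kw_k\,\E(R_k-\ell\mu_k)^+\le\Delta\cdot eM\cdot e^{-\ell}=M .
\label{eq:tail}
\end{equation}
Let $I_j$ be the interval $[1/(4\ell j),\ \ell/(4j)]$, and define
\[
\Phi_j=\sum_kw_k\big(R_k(j)-\ell\mu_k\big)^++\int_{I_j}\max_kw_k\one\{R_k(j)\ge r\}\,dr .
\]
By (\ref{eq:tail}) and (\ref{eq:M}), $\E\Phi_j\le M(1+2\ln\ell)$.

Suppose that $Z>0$, and choose $k^*$ as in Appendix~\ref{app:general}. If $T\mu_{k^*}\ge1/4$, then $Z\le4Tw_{k^*}\mu_{k^*}\le4eMT$. Otherwise $\ell\mu_{k^*}<\ell/(4j)$ for all $j\le T$, and therefore
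\[
R_{k^*}(j)\le\Big(\ell\mu_{k^*}\wedge\frac1{4\ell j}\Big)+\int_{I_j}\one\{R_{k^*}(j)\ge r\}\,dr+\big(R_{k^*}(j)-\ell\mu_{k^*}\big)^+ .
\]
The first term is at most the geometric mean of its two arguments, which is $\frac12\sqrt{\mu_{k^*}/j}$. Its sum over $j\le T$ is thus at most $\sqrt{T\mu_{k^*}}<1/2$. Since $\sum_{j\le T}R_{k^*}(j)\ge1$, multiplying by $w_{k^*}$ gives $Z/2\le\sum_{j\le T}\Phi_j$.

In all cases, therefore, $Z\le4eMT+2\sum_{j\le T}\Phi_j$. The event $\{T\ge j\}$ is independent of $\Phi_j$, so
\[
\E Z\le(4e+2+4\ln\ell)\,M\,\E T .
\]
Since $4e+2<13$, Lemma~\ref{lem:epoch} completes the proof.

\begin{thebibliography}{99}

\bibitem{ExOR} S. Biswas and R. Morris, ``ExOR: Opportunistic multi-hop routing for wireless networks,'' in \emph{Proc. ACM SIGCOMM}, 2005.

\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.

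\bibitem{NU} M. J. Neely and R. Urgaonkar, ``Optimal backpressure routing for wireless networks with multi-receiver diversity,'' \emph{Ad Hoc Networks}, vol. 7, no. 5, 2009.

\bibitem{Draper} S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, ``Cooperative routing for wireless networks using mutual-information accumulation,'' arXiv:0908.3886, 2009.

\bibitem{UN} R. Urgaonkar and M. J. Neely, ``Optimal routing with mutual information accumulation in wireless networks,'' arXiv:1008.4896, 2010.

\bibitem{Yang} J. Yang, Y. Liu, and S. C. Draper, ``Optimal backpressure scheduling in wireless networks using mutual information accumulation,'' arXiv:1109.2583, 2011.

\bibitem{FM} H. Feng and A. F. Molisch, ``Diversity backpressure scheduling and routing with mutual information accumulation in wireless ad-hoc networks,'' arXiv:1305.5588, 2013.

\bibitem{Laufer} R. Laufer, H. Dubois-Ferri\`ere, and L. Kleinrock, ``Multirate anypath routing in wireless mesh networks,'' in \emph{Proc. IEEE INFOCOM}, 2009.

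\bibitem{CT} G. Caire and D. Tuninetti, ``The throughput of hybrid-ARQ protocols for the Gaussian collision channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 5, 2001.

\bibitem{WJ} P. Wu and N. Jindal, ``Coding versus ARQ in fading channels: How reliable should the PHY be?'' arXiv:0904.0226, 2009.

\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{DRY} P. Dhangwatnotai, T. Roughgarden, and Q. Yan, ``Revenue maximization with a single sample,'' \emph{Games and Economic Behavior}, vol. 91, 2015.

\bibitem{Sassioui} R. Sassioui, M. Jabi, L. Szczecinski, L. B. Le, M. Benjillali, and B. Pelletier, ``HARQ and AMC: Friends or foes?'' arXiv:1606.05177, 2016.

\bibitem{Khosravirad} S. R. Khosravirad, L. Szczecinski, and F. Labeau, ``Opportunistic relaying without CSI: Optimizing variable-rate HARQ,'' arXiv:1412.4813, 2014.

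\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{BEM} Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, ``A stochastic characterization of wear-out for components and systems,'' \emph{Ann. Math. Statist.}, vol. 37, no. 4, 1966.

\bibitem{STS} J. D. Storey, J. E. Taylor, and D. Siegmund, ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach,'' \emph{J. Roy. Statist. Soc. B}, vol. 66, no. 1, 2004.

\bibitem{BC} R. F. Barber and E. J. Cand\`es, ``Controlling the false discovery rate via knockoffs,'' \emph{Ann. Statist.}, vol. 43, no. 5, 2015.

\bibitem{CR} J. Chen and H. Rubin, ``Bounds for the difference between median and mean of gamma and Poisson distributions,'' \emph{Statist. Probab. Lett.}, vol. 4, no. 6, 1986.

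\end{thebibliography}

\end{document}
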